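Claude

*Autonomous unpublished manuscript*

Research Article

# A Sharp Integral Test for Error Bounds of the Strongly Monotone Generalized Nonlinear Complementarity Problem over a Semialgebraic Cone

We determine how far error bounds for the generalized nonlinear complementarity problem (GNCP) can be improved without Hölder continuity. Suppose that $F,G$ are continuous, $F$ is $\gamma$-strongly $G$-monotone with $\gamma\ge1$, $G$ is strongly nonexpanding, and a solution exists. Let $E(\varepsilon)$ be the largest error among points within unit distance of the solution whose natural residual is at most $\varepsilon$. Over a nontrivial semialgebraic closed convex cone in $R^m$, $m\ge2$, a nondecreasing function $\varphi\ge0$ lies below $E$ near zero for some such problem if and only if $\int_0^1(\varphi(\varepsilon)^{1+\gamma}/\varepsilon)^{(k+1)/2}\,d\varepsilon/\varepsilon<\infty$, where $k$ is the largest dimension of a boundary face of the cone. For polyhedral cones and nondegenerate solutions, the same test governs the global error bound in terms of infeasibility and the complementarity gap. In particular, the exponent $2/(1+\gamma)$ stated by Sun and Wang must be replaced by $1/(1+\gamma)$.

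## 1. Introduction

Let $m\ge2$, let $\mathcal K\subset R^m$ be a closed convex cone other than $\{0\}$ and $R^m$, and denote its dual cone by

$$\mathcal K^\circ=\{u\in R^m\mid u^\top v\ge0\ \ \forall v\in\mathcal K\}.\tag{1}$$

Given continuous mappings $F,G:R^n\to R^m$ with $1\le n\le m$, the generalized nonlinear complementarity problem (GNCP) asks for a point $x^*$ with

$$F(x^*)\in\mathcal K,\qquad G(x^*)\in\mathcal K^\circ,\qquad F(x^*)^\top G(x^*)=0.\tag{2}$$

We refer to [1, 2] for applications and solution methods. The quality of an approximate solution is usually measured by the natural residual

$$r(x)=\|F(x)-P_{\mathcal K}(F(x)-G(x))\|\tag{3}$$

or by the sum of the infeasibility and the complementarity gap,

$$\Delta(x)=\operatorname{dist}(F(x),\mathcal K)+\operatorname{dist}(G(x),\mathcal K^\circ)+[F(x)^\top G(x)]_+ .\tag{4}$$

For strongly monotone Lipschitz problems, the error is at most a multiple of $r(x)$ [1, 3]. Residuals of type (4) were used for monotone linear problems by Mangasarian and Shiau [4], and the square root in their bound disappears when there is a nondegenerate solution [5]. For the GNCP, Sun and Wang treated $\gamma$-strongly monotone Hölder continuous mappings in [6]. In [7] they dropped Hölder continuity and stated global bounds with exponent $2/(1+\gamma)$; see also the sequel [8]. Without Lipschitz continuity, the linear bound in $r(x)$ is known to fail, and Kha and Khanh [9] use the normal map instead.

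In this paper, we find out exactly how large the error can be under the hypotheses of [7] with $\gamma\ge1$. These hypotheses are recalled in Assumption 2, and they make the solution $x^*$ unique. The best local error bound in terms of $r$ and the best global error bound in terms of $\Delta$ are given by

$$\begin{aligned}E(\varepsilon)&=\sup\{\|x-x^*\|\mid \|x-x^*\|\le1,\ r(x)\le\varepsilon\},\\ E_\Delta(\varepsilon)&=\sup\{\|x-x^*\|\mid x\in R^n,\ \Delta(x)\le\varepsilon\}.\end{aligned}\tag{5}$$

A standard argument shows that both functions are $O(\varepsilon^{1/(1+\gamma)})$. We show that $E$ can come close to this rate at only a few scales $\varepsilon$, and that the number of such scales is governed by

$$k(\mathcal K)=\max\{\dim(\mathcal K\cap h^\perp)\mid h\in\mathcal K^\circ,\ h\ne0\}.\tag{6}$$

Since $\mathcal K$ has a nonzero boundary point, $1\le k(\mathcal K)\le m-1$. For a nondecreasing function $\varphi:(0,1]\to[0,\infty)$, put

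$$I_k(\varphi)=\int_0^1\left(\frac{\varphi(\varepsilon)^{1+\gamma}}{\varepsilon}\right)^{(k+1)/2}\frac{d\varepsilon}{\varepsilon}.\tag{7}$$

Section 2 proves that $I_{m-1}(E)<\infty$ for every cone and that $I_{k(\mathcal K)}(E)<\infty$ for every semialgebraic cone. It also proves $I_{k(\mathcal K)}(E_\Delta)<\infty$ when the cone is polyhedral and the solution is nondegenerate. Section 3 proves the converse for $\gamma\ge1$: every $\varphi$ with $I_{k(\mathcal K)}(\varphi)<\infty$ lies below both error functions of some nondegenerate problem near zero.

For example, take $\gamma=1$. An error of at least $(\varepsilon/\ln(2/\varepsilon))^{1/2}$ at all small tolerances is possible over $R^3_+$, but it is impossible over $R^2_+$ and over every second-order cone. We know of no earlier error bound of this integral type for complementarity problems. Section 4 shows, in addition, that the exponent $2/(1+\gamma)$ in [7] is incorrect.

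The geometric tools have precedents. Counting spherical caps of height $\delta$ and width $\sqrt\delta$ is classical in the approximation of convex bodies [10]. The sequences in Lemma 14 are a variable-step form of the convexly separated sequences of [11]. Nested convex sets with nonsummable Hausdorff distances were used in [12] to build a convex function without the Kurdyka–Łojasiewicz property.

We close the section with some notation. The norm $\|\cdot\|$ is Euclidean, $P_{\mathcal K}$ is the projection onto $\mathcal K$, and $\operatorname{ri}$ denotes relative interior. The positive and negative parts of $x$ are $x_+$ and $x_-$. A set is semialgebraic if it is a finite union of sets defined by finitely many polynomial equations and inequalities. We always write $p=(k+1)/2$. The letter $C$ denotes a positive constant which may change from line to line.

## 2. Integral Error Bound for the GNCP

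We begin with the hypotheses used in [7].

**Definition 1.** Let $\gamma>0$. The mapping $F$ is *$\gamma$-strongly $G$-monotone* if, for some $c_1>0$,

$$\langle F(x)-F(y),G(x)-G(y)\rangle\ge c_1\|G(x)-G(y)\|^{1+\gamma},\quad\forall x,y\in R^n.\tag{8}$$

The mapping $G$ is *strongly nonexpanding* if, for some $\alpha>0$,

$$\|G(x)-G(y)\|\ge\alpha\|x-y\|,\quad\forall x,y\in R^n.\tag{9}$$

**Assumption 2.** The continuous mappings $F,G$ satisfy (8) and (9), and (2) has a solution $x^*$.

Let $\mathcal B$ be the closed unit ball centered at $x^*$, and let $M>0$ be the maximum of $\|F\|+\|G\|$ on $\mathcal B$. Set

$$\mu(x)=P_{\mathcal K}(F(x)-G(x)),\quad \nu(x)=P_{\mathcal K^\circ}(G(x)-F(x)),\quad \mathcal R(x)=F(x)-\mu(x).\tag{10}$$

Then $r=\|\mathcal R\|$, and the Moreau decomposition gives

$$F=\mu+\mathcal R,\qquad G=\nu+\mathcal R,\qquad \mu^\top\nu=0.\tag{11}$$

Also, $\|\mu\|\le M$ on $\mathcal B$.

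**Lemma 3.** *If $\bar\mu\in\mathcal K$, $\bar\nu\in\mathcal K^\circ$, and $\bar\mu^\top\bar\nu=0$, then*

$$r(x)\le2\|F(x)-\bar\mu\|+\|G(x)-\bar\nu\|.\tag{12}$$

*Under Assumption 2, for all $x,y\in\mathcal B$,*

$$\begin{aligned}&c_1\|G(x)-G(y)\|^{1+\gamma}+\mu(x)^\top\nu(y)+\mu(y)^\top\nu(x)\\&\qquad\le\langle\mathcal R(x)-\mathcal R(y),\ \mu(x)-\mu(y)+G(x)-G(y)\rangle\\&\qquad\le8M\max\{r(x),r(y)\},\end{aligned}\tag{13}$$

*and the three terms in the first line are nonnegative.*

*Proof.* Inequality (12) holds because $P_{\mathcal K}(\bar\mu-\bar\nu)=\bar\mu$ and $P_{\mathcal K}$ is nonexpansive. Write $\delta F=F(x)-F(y)$, and similarly for the other mappings. By (11),

$$\langle\delta F,\delta G\rangle=\langle\delta\mu,\delta\nu\rangle+\langle\delta\mathcal R,\delta\mu+\delta G\rangle,\qquad \langle\delta\mu,\delta\nu\rangle=-\mu(x)^\top\nu(y)-\mu(y)^\top\nu(x).\tag{14}$$

Together with (8), this gives the first inequality in (13). The second follows from $\|\mu+G\|\le2M$ on $\mathcal B$. The nonnegativity follows from (1). □

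Since $r(x^*)=0$, taking $y=x^*$ gives the elementary estimate

$$c_1\|G(x)-G(x^*)\|^{1+\gamma}\le8M\,r(x),\quad\forall x\in\mathcal B.\tag{15}$$

To go beyond (15), we compare approximate solutions with one another. The cone enters through the following property.

**Definition 4.** Let $1\le k\le m-1$. The cone $\mathcal K$ is *$k$-thin* if there are $c_2>0$ and $a\in(0,1]$ such that, for every unit vector $h\in\mathcal K^\circ$ and every $\delta>0$, the set

$$T(h,\delta)=\{z\in\mathcal K\mid\|z\|\le1,\ h^\top z\le\delta\}\tag{16}$$

lies within distance $c_2\delta^a$ of some $k$-dimensional linear subspace. The subspace may depend on $h$ and $\delta$.

We need the Łojasiewicz inequality in the following form [13, Corollary 2.6.7].

**Lemma 5.** *Let $f,g$ be continuous semialgebraic functions on a compact semialgebraic set, and suppose that $g$ vanishes wherever $f$ does. Then $|g|^N\le c|f|$ for some positive integer $N$ and some $c>0$.*

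**Lemma 6.** *Every cone $\mathcal K$ is $(m-1)$-thin, with $c_2=a=1$. If $\mathcal K$ is semialgebraic, then it is $k(\mathcal K)$-thin.*

*Proof.* For the first claim, take the subspace $h^\perp$.

For the second, let $k=k(\mathcal K)$. Consider all tuples $(h,z_0,\dots,z_k)$ with $h\in\mathcal K^\circ$, $\|h\|=1$, $z_i\in\mathcal K$, and $\|z_i\|\le1$. They form a compact set, which is semialgebraic by the Tarski–Seidenberg theorem. Let $f=\sum_ih^\top z_i$, and let $g$ be the Gram determinant of $z_0,\dots,z_k$. If $f=0$, then all $z_i$ lie in $\mathcal K\cap h^\perp$, so $g=0$ by (6). Hence Lemma 5 applies.

Given $h$ and $\delta$, choose $z_0,\dots,z_k\in T(h,\delta)$ successively, so that $z_i$ maximizes the distance to $\operatorname{span}\{z_0,\dots,z_{i-1}\}$. Call this distance $\sigma_i$. Then $\sigma_0\ge\dots\ge\sigma_k$, and

$$\sigma_k^{2(k+1)}\le\prod_{i=0}^k\sigma_i^2=g\le(c(k+1)\delta)^{1/N}.\tag{17}$$

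The set $T(h,\delta)$ lies within $\sigma_k$ of any $k$-dimensional subspace containing $z_0,\dots,z_{k-1}$, which proves the claim. □

The next lemma is the source of the exponent $p=(k+1)/2$.

**Lemma 7.** *Let $1\le k\le m-1$. For each $j$ in a finite set, let $L_j$ be a $k$-dimensional subspace of $R^m$, let $0<\tau_j\le r_j$, and let $z_j,s_j\in R^m$ satisfy $\|z_j\|\le M$ and $\|s_j\|\le r_j$. Put $S_j=\{s_j+v\mid v\in L_j^\perp,\ \|v\|\le2r_j\}$. If*

$$\langle s-s',z_i-z_j\rangle>\tau_i+\tau_j,\quad\forall s\in S_i,\ s'\in S_j,\ i\ne j,\tag{18}$$

*then $\sum_j(\tau_j/r_j)^p\le C(1+M)^m$, where $C$ depends only on $m$.*

*Proof.* Define the compact sets

$$D_j=\{w\in R^m\mid\|w\|\le1,\ \|s\|-w^\top s\le\tau_j\text{ for some }s\in S_j\}.\tag{19}$$

First, the sets $z_j+D_j$ are pairwise disjoint. Indeed, suppose that $z_i+w=z_j+w'$ with $i\neq j$, where $w\in D_i$ and $w'\in D_j$ correspond to $s\in S_i$ and $s'\in S_j$. Then

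$$\langle s-s',z_i-z_j\rangle=\langle s-s',w'-w\rangle\le(\|s\|-w^\top s)+(\|s'\|-w'^\top s')\le\tau_i+\tau_j,\tag{20}$$

which contradicts (18).

Second, we estimate the volume of $D_j$. Write the projection of $s_j$ onto $L_j$ as $\sigma e$, where $e\in L_j$ is a unit vector and $0\le\sigma\le r_j$. Put $\delta=\tau_j/(4r_j)\le1/4$. Decompose $w\in R^m$ as $w=q+y$, where $q=\lambda e+v$, $v\in L_j^\perp$, and $y\in L_j\cap e^\perp$. Suppose that

$$\|v\|\le\lambda,\qquad1-2\delta\le\|q\|\le1-\delta,\qquad\|y\|^2\le\delta.\tag{21}$$

Then $\lambda>0$ and $\|w\|^2\le(1-\delta)^2+\delta\le1$. The vector $s=\sigma q/\lambda$ belongs to $S_j$, and

$$\|s\|-w^\top s=\|s\|(1-\|q\|)\le\sqrt2\,r_j\cdot2\delta\le\tau_j.\tag{22}$$

Thus $w\in D_j$.

In (21), $q$ ranges over a fixed angular sector of a spherical shell of thickness $\delta$ and inner radius at least $1/2$. The vector $y$ ranges over a $(k-1)$-dimensional ball of radius $\sqrt\delta$. So $D_j$ has volume at least $C^{-1}\delta\cdot\delta^{(k-1)/2}=C^{-1}\delta^p$. All the sets $z_j+D_j$ lie in a ball of radius $1+M$, and comparing volumes completes the proof. □

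**Lemma 8.** *Suppose that Assumption 2 holds and $\mathcal K$ is $k$-thin. Let $x_1,\dots,x_J\in\mathcal B$ be such that the numbers $t_j=\|G(x_j)-G(x^*)\|$ are positive and $t_{j+1}\le t_j/2$. Then*

$$\sum_{j=1}^J\left(\frac{t_j^{1+\gamma}}{r(x_j)}\right)^p\le C,\tag{23}$$

*where $C$ depends only on $m,a,c_1,c_2,\gamma$, and $M$.*

*Proof.* A subscript $j$ on $r,\mathcal R,\mu,\nu,G$ denotes the value at $x_j$. Put $b=\min\{a\gamma/6,1/2\}$, and let $t_0\in(0,1]$ be a small constant to be fixed below.

By (15), $r_j>0$ and each term of (23) is at most $(8M/c_1)^p$. Since $t_1\le2M$, only boundedly many indices have $t_j>t_0$. The indices with $t_j^{1+\gamma}/r_j\le t_j^b$ contribute at most $\sum_jt_j^{bp}\le C$. Discarding both groups, and taking $t_0^{\gamma-b}\le1/2$, we may assume that

$$t_j\le t_0,\qquad r_j\le t_j^{1+\gamma-b}\le t_j/2,\quad\forall j.\tag{24}$$

By (11), $\|\nu_j-\nu(x^*)\|\ge t_j-r_j\ge t_j/2$. So one of $\nu_j$ and $\nu(x^*)$ has norm at least $t_j/4$. Let $h_j\in\mathcal K^\circ$ be that vector divided by its norm. Applying (13) to the pair $(x_i,x_j)$ or to the pair $(x_i,x^*)$, respectively, we obtain

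$$h_j^\top\mu_i\le32M\max\{r_i,r_j\}/t_j,\quad\forall i,j.\tag{25}$$

Let $L_j$ be the subspace that Definition 4 provides for $T(h_j,32t_j^{\gamma/2})$.

Fix $i\ne j$, and put $\bar r=\max\{r_i,r_j\}$ and $\bar t=\max\{t_i,t_j\}$. We claim that

$$|v^\top(\mu_i-\mu_j)|\le C\bar r\,\bar t^{\,2b},\quad\forall v\in L_j^\perp,\ \|v\|\le2r_j,\tag{26}$$

with $C$ independent of $t_0$.

*Case 1* ($\bar r\le t_j^{1+\gamma/2}$). By (25), both $\mu_i/M$ and $\mu_j/M$ lie in $T(h_j,32t_j^{\gamma/2})$. Hence the left side of (26) is at most $4Mc_2r_j(32t_j^{\gamma/2})^a$. This suffices because $a\gamma/2\ge2b$.

*Case 2* ($\bar r>t_j^{1+\gamma/2}$). By (24), the left side is at most $4Mr_j\le4M\bar r\,t_j^{\gamma/2-b}$. This suffices because $\gamma/2-b\ge2b$.

This proves (26), and the same estimate holds with $i$ and $j$ interchanged.

Now define $S_j$ as in Lemma 7, with $s_j=\mathcal R_j$. For $s\in S_i$ and $s'\in S_j$, we have

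$$\begin{aligned}\langle s-s',\mu_i-\mu_j\rangle&\ge\langle\mathcal R_i-\mathcal R_j,\mu_i-\mu_j\rangle-C\bar r\,\bar t^{\,2b}\\&\ge c_1(\bar t/2)^{1+\gamma}-4\bar r\,\bar t-C\bar r\,\bar t^{\,2b}\\&\ge c_1(\bar t/2)^{1+\gamma}-C\bar t^{\,1+\gamma+b}\\&\ge\tfrac12c_1(\bar t/2)^{1+\gamma},\end{aligned}\tag{27}$$

where the first inequality uses (26), the second uses (13) and $\bar t/2\le\|G_i-G_j\|\le2\bar t$, the third uses (24) and $2b\le1$, and the last holds once $t_0$ is small enough.

Put $\kappa=c_1\min\{2^{-3-\gamma},1/(8M)\}$ and $\tau_j=\kappa t_j^{1+\gamma}$. Then $\tau_j\le r_j$ by (15), and the last line of (27) exceeds $\tau_i+\tau_j$. Lemma 7 with $z_j=\mu_j$ yields (23). □

We can now prove the integral error bound.

**Theorem 9.** *Suppose that Assumption 2 holds with $\gamma>0$. Then $I_{m-1}(E)<\infty$. If $\mathcal K$ is semialgebraic, then $I_{k(\mathcal K)}(E)<\infty$. In both cases, the integral is bounded in terms of $\mathcal K,\gamma,c_1,\alpha$, and $M$ alone.*

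*Proof.* By Lemma 6, it suffices to bound $I_k(E)$ when $\mathcal K$ is $k$-thin. For $l\ge0$, put $T_l=2^{1-l}M$ and

$$A_l=\{x\in\mathcal B\mid T_{l+1}<\|G(x)-G(x^*)\|\le T_l\},\qquad\varrho_l=\inf_{x\in A_l}r(x),\tag{28}$$

with $\varrho_l=\infty$ if $A_l$ is empty. Choose one point in each of finitely many nonempty sets $A_l$, and apply Lemma 8 separately to the even and the odd indices. Taking the supremum over all such choices gives $\sum_l(T_l^{1+\gamma}/\varrho_l)^p\le C$.

If $x\in\mathcal B\setminus\{x^*\}$ and $r(x)\le\varepsilon$, then $x\in A_l$ for some $l$ with $\varrho_l\le\varepsilon$. Moreover, $\alpha\|x-x^*\|\le T_l$ by (9). Therefore,

$$\alpha^{(1+\gamma)p}I_k(E)\le\sum_lT_l^{(1+\gamma)p}\int_{\varrho_l}^\infty\frac{d\varepsilon}{\varepsilon^{p+1}}=\frac1p\sum_l\left(\frac{T_l^{1+\gamma}}{\varrho_l}\right)^p\le C,\tag{29}$$

as required. □

*Remark 10.* No modulus of continuity enters Theorem 9. Since $E$ is nondecreasing, integration over $[\varepsilon,2\varepsilon]$ shows that $E(\varepsilon)=o(\varepsilon^{1/(1+\gamma)})$ for each problem.

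To obtain a global version, we use nondegeneracy and a special case of Hoffman's bound [14].

**Definition 11.** The solution $x^*$ is *nondegenerate* if $F(x^*)\in\operatorname{ri}(\mathcal K\cap G(x^*)^\perp)$. For $\mathcal K=R^m_+$, this means $F(x^*)+G(x^*)>0$, as in [7].

**Lemma 12.** *Let $P$ be a polyhedral cone and $h\in P^\circ$. There is $c>0$ such that $\operatorname{dist}(z,P\cap h^\perp)\le c\,h^\top z$ for all $z\in P$.*

**Theorem 13.** *Under Assumption 2, there is $\rho>0$ such that*

$$\|x-x^*\|\le\rho\,\Delta(x)^{1/(1+\gamma)},\quad\forall x\in R^n.\tag{30}$$

*If, in addition, $\mathcal K$ is polyhedral and $x^*$ is nondegenerate, then $I_{k(\mathcal K)}(E_\Delta)<\infty$.*

*Proof.* Write $F,G$ for the values at $x$ and $F^*,G^*$ for the values at $x^*$. Put $\hat F=P_{\mathcal K}F$ and $\hat G=P_{\mathcal K^\circ}G$. Then

$$\begin{aligned}&\langle F-F^*,G-G^*\rangle+\langle\hat F,G^*\rangle+\langle F^*,\hat G\rangle\\&\qquad=\langle F,G\rangle+\langle\hat F-F,G^*\rangle+\langle F^*,\hat G-G\rangle\le\max\{1,M\}\,\Delta(x).\end{aligned}\tag{31}$$

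The three terms in the first line are nonnegative, so (30) follows from (8) and (9).

For the second claim, let $\Phi=\mathcal K\cap(G^*)^\perp$ and $\Psi=\mathcal K^\circ\cap(F^*)^\perp$. Each element of $\Psi$ is nonnegative on $\Phi$ and vanishes at $F^*\in\operatorname{ri}\Phi$. Hence $\Phi\perp\Psi$. By (31) and Lemma 12,

$$\operatorname{dist}(F,\Phi)+\operatorname{dist}(G,\Psi)\le C\Delta(x).\tag{32}$$

Now (12) gives $r(x)\le C\Delta(x)$ for all $x$. By (30), $E_\Delta$ is bounded on $(0,1]$, and $E_\Delta(\varepsilon)\le E(C\varepsilon)$ for small $\varepsilon$. Theorem 9 completes the proof. □

## 3. Sharpness of the Integral Error Bound

In this section, we construct a problem for each function that passes the integral test. We first choose the values of $F$ at a sequence of approximate solutions.

**Lemma 14.** *Let $k\ge1$, and let $S$ be a compact subset of the unit sphere of $R^k$ with surface measure $|S|>0$ (counting measure if $k=1$). Let $d_j>0$ and $\sum_{j\ge1}d_j^p<\infty$. Then there are $e_j\in S$ and $\lambda_j\ge0$ with $\lambda_j\to0$ such that the vectors $z_j=(\lambda_j+d_j)e_j$ satisfy*

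$$e_i^\top z_j\le\lambda_i\quad(i<j),\qquad0\le\lambda_{j-1}-\lambda_j\le d_j\quad(j\ge2).\tag{33}$$

*Proof.* Fix $J$. For $j=J,J-1,\dots,1$, define

$$H_j(e)=\max\{0,e^\top z_{j+1},\dots,e^\top z_J\},\qquad\lambda_j=\min_{e\in S}H_j(e).\tag{34}$$

Let $e_j$ be a minimizer, and put $z_j=(\lambda_j+d_j)e_j$. Then $\lambda_J=0$, and $e_i^\top z_j\le H_i(e_i)=\lambda_i$ for $i<j$. Also, $\lambda_j\le\lambda_{j-1}\le H_{j-1}(e_j)=\lambda_j+d_j$. So (33) holds up to the index $J$.

We now bound $\lambda_i$ independently of $J$. Let $0<\lambda<\lambda_i$, and let $j\ge i$ be the largest index with $\lambda_j>\lambda$. For each $e\in S$, there is $l>j$ with $e^\top z_l>\lambda$. For this $l$,

$$\lambda_l\le\lambda<\lambda_l+d_l,\qquad e^\top e_l>\frac{\lambda}{\lambda+d_l}\ge1-\frac{d_l}{\lambda}.\tag{35}$$

Thus $e$ lies in the cap $\|e-e_l\|^2\le2d_l/\lambda$, whose measure is at most $C(d_l/\lambda)^{(k-1)/2}$. These caps cover $S$, so

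$$|S|\,\lambda^{(k-1)/2}\le C\sum_{i<l\le J}d_l^{(k-1)/2}\,\mathbf 1_{[\lambda_l,\lambda_l+d_l)}(\lambda).\tag{36}$$

Integration over $0<\lambda<\lambda_i$ gives

$$\lambda_i^p\le C\sum_{l>i}d_l^p,\tag{37}$$

where $C$ depends only on $k$ and $|S|$.

By a diagonal argument, every $e_j$ and $\lambda_j$ converges along some sequence $J\to\infty$. The limits satisfy (33) and (37), and (37) implies $\lambda_i\to0$. □

Next, we interpolate gradients by the standard device of smoothing a maximum with random perturbations.

**Lemma 15.** *Let $\mathcal J=\{j_0,j_0+1,\dots\}\cup\{\infty\}$. For $j\in\mathcal J$, let $u_j\in R^m$ and $\ell_j(u)=w_j^\top u-b_j$, where $(w_j,b_j)\to(w_\infty,b_\infty)=0$. Let $\eta_j>0$ decrease to zero, and suppose that*

$$\ell_j(u_j)>\ell_i(u_j)+\eta_{\min\{i,j\}},\quad\forall i,j\in\mathcal J,\ i\ne j.\tag{38}$$

*Then there is a $C^1$ convex function $g$ on $R^m$ with $\nabla g(u_j)=w_j$ for all $j\in\mathcal J$.*

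*Proof.* For finite $j$, let the random variables $\xi_j$ be independent and uniform on $[0,\eta_j]$. Put $\xi_\infty=0$ and

$$g(u)=\mathbb E\,\max_{j\in\mathcal J}\,(\ell_j(u)+\xi_j).\tag{39}$$

For each outcome, the affine functions in (39) form a compact family. Their maximum is therefore attained, convex, and Lipschitz with constant $\max_j\|w_j\|$.

Fix $u$. Almost surely, the countably many numbers $\ell_j(u)+\xi_j$ are distinct, so the maximizing index is unique. By Danskin's theorem, the maximum is then differentiable at $u$, and its gradient is the slope of the maximizer. By dominated convergence, the directional derivative of $g$ at $u$ is the linear function given by the expected slope. Since this holds at every $u$, the convex function $g$ is $C^1$ [15, Section 25].

At $u=u_j$, the maximizing index is always $j$, by (38). Hence $\nabla g(u_j)=w_j$. □

**Theorem 16.** *Let $\gamma\ge1$, $1\le n\le m$, and $k=k(\mathcal K)$. Let $\varphi:(0,1]\to[0,\infty)$ be nondecreasing with $I_k(\varphi)<\infty$. Then there is a GNCP over $\mathcal K$ which satisfies Assumption 2, has a nondegenerate solution, and for which*

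$$E(\varepsilon)\ge\varphi(\varepsilon),\qquad E_\Delta(\varepsilon)\ge\varphi(\varepsilon)\tag{40}$$

*for all sufficiently small $\varepsilon>0$. If $n=m$, one can take $G(x)=x$ and $F=\nabla f$, where $f$ is a $C^1$ convex function.*

*Proof.* Choose a unit vector $h\in\mathcal K^\circ$ such that $\Phi=\mathcal K\cap h^\perp$ has dimension $k$. Let $L=\operatorname{span}\Phi$, and choose a unit vector $\bar z\in\operatorname{ri}\Phi$. Let $S$ be any compact subset of positive measure in the unit sphere of $L$.

First, we choose the scales. For $j\ge1$, put

$$\varepsilon_j=16^{-j-2},\qquad a_j=\varphi(256\varepsilon_j)^{1+\gamma}/\varepsilon_j.\tag{41}$$

On $[16^{-j},16^{1-j}]$, we have $\varphi(\varepsilon)^{1+\gamma}/\varepsilon\ge a_j/4096$. Hence $\sum_ja_j^p<\infty$. With $\theta=2^{-5-\gamma}$, define

$$d_j=2^{-j}+\frac1\theta\sum_{l\ge0}2^{-l}a_{j+l},\qquad\tau_j=\varepsilon_jd_j,\qquad t_j=(\theta\tau_j)^{1/(1+\gamma)}.\tag{42}$$

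Minkowski's inequality gives $\sum_jd_j^p<\infty$. Since $d_{j+1}\le2d_j$ and $\theta d_j\ge a_j$, we also have

$$\tau_{j+1}\le\tau_j/8,\qquad t_j\ge\varphi(256\varepsilon_j).\tag{43}$$

Take $e_j,\lambda_j,z_j$ from Lemma 14, applied in $L$. Then $z_j\to0$. Moreover, $t_j^{1+\gamma}\ge\theta2^{-j}\varepsilon_j\ge\varepsilon_j^2\ge\varepsilon_j^{1+\gamma}$ for large $j$. Hence there is $j_0$ such that

$$\varepsilon_j\le t_j\le1/2,\qquad\|z_j\|\le1,\qquad\bar z+z_j\in\operatorname{ri}\Phi,\quad\forall j\ge j_0.\tag{44}$$

Second, we prepare the data for Lemma 15. For $j\ge j_0$, set

$$u_j=t_jh+\varepsilon_je_j,\qquad w_j=z_j-\|u_j\|^{\gamma-1}u_j,\qquad b_j=\frac{\tau_j}2+\sum_{l>j}\varepsilon_l(\lambda_{l-1}-\lambda_l).\tag{45}$$

Every quantity with the index $\infty$ is defined to be zero. By (33) and (43), for $j_0\le i<j\le\infty$,

$$0\le b_i\le\left(\frac12+\frac17\right)\tau_i,\qquad b_i-b_j\ge\frac{\tau_i-\tau_j}2+\varepsilon_j(\lambda_i-\lambda_j).\tag{46}$$

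In particular, $(w_j,b_j)\to0$. Let $\ell_j(u)=w_j^\top u-b_j$. For $l,l'\in\{i,j\}$, the relations $h\perp L$ and $\|u_l\|\le2t_i$ give

$$\left|\ell_l(u_{l'})-(\varepsilon_{l'}e_{l'}^\top z_l-b_l)\right|\le(2t_i)^{1+\gamma}=\tau_i/16.\tag{47}$$

Consequently,

$$\ell_i(u_i)-\ell_j(u_i)\ge\varepsilon_ie_i^\top(z_i-z_j)-b_i-\frac{\tau_i}8\ge\left(1-\frac9{14}-\frac18\right)\tau_i>\frac{\tau_i}5,\tag{48}$$

where the second inequality uses (33) and (46). Similarly,

$$\begin{aligned}\ell_j(u_j)-\ell_i(u_j)&\ge\varepsilon_j(\lambda_j+d_j-\lambda_i-d_i)+b_i-b_j-\frac{\tau_i}8\\&\ge\frac{\tau_i}2-\varepsilon_jd_i-\frac{\tau_i}8>\frac{\tau_i}5,\end{aligned}\tag{49}$$

where the first inequality uses $\|z_i\|=\lambda_i+d_i$, the second uses (46), and the last uses $\varepsilon_jd_i\le\tau_i/16$. Thus (38) holds with $\eta_j=\tau_j/5$. Let $g$ be the function given by Lemma 15.

Third, we define the problem. Put

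$$f(h+u)=\bar z^\top u+\frac{\|u\|^{1+\gamma}}{1+\gamma}+g(u),\quad u\in R^m.\tag{50}$$

Then $\nabla f(h)=\bar z$ and $\nabla f(h+u_j)=\bar z+z_j$. Since $\gamma\ge1$,

$$\begin{aligned}&\langle\|u\|^{\gamma-1}u-\|v\|^{\gamma-1}v,u-v\rangle\\&\quad=\tfrac12(\|u\|^{\gamma-1}+\|v\|^{\gamma-1})\|u-v\|^2+\tfrac12(\|u\|^{\gamma-1}-\|v\|^{\gamma-1})(\|u\|^2-\|v\|^2)\\&\quad\ge2^{-\gamma}\|u-v\|^{1+\gamma}.\end{aligned}\tag{51}$$

As $\nabla g$ is monotone, $F=\nabla f\circ G$ satisfies (8) for any mapping $G$.

If $n=m$, take $G(x)=x$, $x^*=h$, and $x_j=h+u_j$.

If $n<m$, let $\sigma:R\to L$ be the piecewise linear interpolant of the values $\sigma(t_j)=\varepsilon_je_j$, $j\ge j_0$. Extend it by zero on $(-\infty,0]$ and by a constant beyond $t_{j_0}$. It is Lipschitz because $\varepsilon_j\le t_j$ and $t_{j+1}\le8^{-1/(1+\gamma)}t_j$. Choose a linear isometric embedding $W:R^{n-1}\to h^\perp$, and take

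$$G(t,y)=(1+t)h+\sigma(t)+Wy,\qquad x^*=0,\qquad x_j=(t_j,0).\tag{52}$$

The component of $G$ along $h$ determines $t$, and the remaining component then determines $y$, both in a Lipschitz way. So (9) holds.

In both cases, $F(x^*)=\bar z$ and $G(x^*)=h$, so $x^*$ is a nondegenerate solution. Furthermore,

$$F(x_j)=\bar z+z_j\in\Phi,\qquad G(x_j)=(1+t_j)h+\varepsilon_je_j,\qquad\varphi(256\varepsilon_j)\le\|x_j-x^*\|\le1.\tag{53}$$

By (12), with $\bar\mu=\bar z+z_j$ and $\bar\nu=(1+t_j)h$, we have $r(x_j)\le\varepsilon_j$. By (4) and (44), $\Delta(x_j)\le3\varepsilon_j$. Hence (40) holds on $[16\varepsilon_j,256\varepsilon_j]$ for every $j\ge j_0$. These intervals cover all sufficiently small $\varepsilon>0$. □

Theorems 9, 13, and 16 together give the main result.

**Theorem 17.** *Let $\mathcal K$ be semialgebraic, $k=k(\mathcal K)$, $\gamma\ge1$, and $1\le n\le m$. For a nondecreasing function $\varphi:(0,1]\to[0,\infty)$, the following conditions are equivalent.*

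*(i) $I_k(\varphi)<\infty$.*

*(ii) Some GNCP over $\mathcal K$ satisfying Assumption 2 has $E\ge\varphi$ near zero.*

*If $\mathcal K$ is polyhedral, they are also equivalent to the following condition.*

*(iii) Some GNCP over $\mathcal K$ satisfying Assumption 2 has a nondegenerate solution and $E_\Delta\ge\varphi$ near zero.*

*Proof.* Theorem 16 shows that (i) implies (ii) and (iii). Since $\varphi$ is bounded, the converses follow from Theorems 9 and 13, respectively. □

In particular, the elementary bound improves by a logarithmic factor at most scales, and we know the exact power of the logarithm.

**Corollary 18.** *Let $\mathcal K,k,\gamma,n$ be as in Theorem 17, and consider the problems satisfying Assumption 2.*

*(i) For every problem and every $\eta>0$, the bound*

$$E(2^{-j})^{1+\gamma}\le\eta\,2^{-j}j^{-2/(k+1)}\tag{54}$$

*holds for all positive integers $j$ outside a set $Z$ with $\sum_{j\in Z}1/j<\infty$. In particular, $Z$ has density zero.*

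*(ii) For every $\beta>2/(k+1)$, some problem has $E(\varepsilon)^{1+\gamma}\ge\varepsilon(\ln(2/\varepsilon))^{-\beta}$ for all small $\varepsilon$.*

*(iii) For every positive function $\psi$ with $\liminf_{\varepsilon\to0}\psi(\varepsilon)^{1+\gamma}/\varepsilon=0$, some problem has $\limsup_{\varepsilon\to0}E(\varepsilon)/\psi(\varepsilon)=\infty$. Thus the exceptional set in (i) can be infinite.*

*Proof.* Theorem 9 and the monotonicity of $E$ give $\sum_j(2^jE(2^{-j})^{1+\gamma})^p<\infty$. If (54) fails, the $j$th term exceeds $\eta^p/j$. This proves (i).

Part (ii) follows from Theorem 16, because $\beta p>1$.

For (iii), choose $\delta_i\in(0,1]$ decreasing to zero with $\psi(\delta_i)^{1+\gamma}\le4^{-i}\delta_i$. Define $\varphi(\varepsilon)^{1+\gamma}=\max\{2^{-i}\delta_i\mid\delta_i\le\varepsilon\}$. Then $I_k(\varphi)\le p^{-1}\sum_i2^{-ip}<\infty$ and $\varphi(\delta_i)/\psi(\delta_i)\to\infty$. Theorem 16 gives the required problem. □

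## 4. Comparison with Existing Error Bounds

The exponent in (15) is the same for all cones. Our first two examples show how the integral test distinguishes between cones. The last two concern the bounds stated in [7].

*Example 19.* Let $\gamma=1$, and consider the problems satisfying Assumption 2. By Theorem 17, the lower bound

$$E(\varepsilon)\ge\sqrt\varepsilon\,(\ln(2/\varepsilon))^{-\beta}\quad\text{for all small }\varepsilon,\qquad\beta\ge0,\tag{55}$$

holds for some problem over a semialgebraic cone exactly when $\beta>1/(k(\mathcal K)+1)$. The thresholds for the usual cones are as follows.

| Cone | $k(\mathcal K)$ | Threshold for $\beta$ |
|---|---|---|
| $R^m_+$ | $m-1$ | $1/m$ |
| Polyhedral cone of dimension $d<m$ | $d$ | $1/(d+1)$ |
| Second-order cone | $1$ | $1/2$ |
| Positive semidefinite matrices of order $q\ge2$ | $q(q-1)/2$ | $2/(q^2-q+2)$ |

*Example 20.* Semialgebraicity cannot be dropped from Theorem 17. Let $n=m=3$, $\gamma=1$, and $\varphi(\varepsilon)=(\varepsilon/\ln(2/\varepsilon))^{1/2}$. Then $I_2(\varphi)<\infty$ and $I_1(\varphi)=\infty$.

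Carry out the construction of Theorem 16 for the half-space $\{z\mid h^\top z\ge0\}$, with $h=(0,0,1)$ and $\bar z=(1,0,0)$. For large $j$, write $F(x_j)=\kappa_j(1,y_j,0)$, where $\kappa_j\to1$ and $y_j\to0$. Since $y_j\to0$, there is an even, strictly convex $C^1$ function $\chi$ with $\chi(0)=0$ and $|\chi'(y_j)|\le\varepsilon_j$. Let $\mathcal K'$ be the cone generated by

$$\{(1,y,s)\mid\chi(y)\le s\le2\chi(1)-\chi(y)\}.\tag{56}$$

The relative boundary of this compact convex set contains no segment, so $k(\mathcal K')=1$.

Keep $F$ and $G$, and replace the half-space by $\mathcal K'$. The point $x^*=h$ remains a solution. The vectors

$$\bar\mu=\kappa_j(1,y_j,\chi(y_j)),\qquad\bar\nu=(1+t_j)\big(y_j\chi'(y_j)-\chi(y_j),\,-\chi'(y_j),\,1\big)\tag{57}$$

are orthogonal, and for large $j$ they lie in $\mathcal K'$ and its dual, respectively. By (12) and (53), the new residual satisfies $r(x_j)\le C\varepsilon_j$. Hence $E(\varepsilon)\ge\varphi(\varepsilon/C)$ for small $\varepsilon$, and $I_{k(\mathcal K')}(E)=\infty$.

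We now turn to [7]. For $\mathcal K=R^m_+$, put $v(x)=\|[F(x)]_-\|+\|[G(x)]_-\|$ and $s(x)=[F(x)^\top G(x)]_+$, so that $\Delta=v+s$. Under Assumption 2, Theorem 13 in [7] states that

$$\|x-x^*\|\le\rho\{v(x)+s(x)+s(x)^{1/2}\}^{2/(1+\gamma)},\quad\forall x\in R^n.\tag{58}$$

Theorem 18 in [7] omits the term $s(x)^{1/2}$ when the solution is nondegenerate. Theorem 20 in [7] omits it when $F^\top G$ takes a negative value. Theorems 24 and 28 in [7] are the versions of Theorems 13 and 20 there for monotone affine mappings, with outer exponent $1$.

*Example 21.* Let $\mathcal K=R^2_+$, $G(x)=x$, and $F(x)=x-(1,0)$. Assumption 2 holds with $\gamma=1$ and $x^*=(1,0)$. Also, $F^\top G=-1/4$ at $(1/2,0)$. At the point $x=(1-\varepsilon,\sqrt{\varepsilon-\varepsilon^2})$, where $0<\varepsilon<1$, we have

$$v(x)=\varepsilon,\qquad s(x)=0,\qquad\|x-x^*\|=\sqrt\varepsilon.\tag{59}$$

So Theorems 13, 20, 24, and 28 in [7] fail for this problem. Moreover, $I_1(E_\Delta)=\infty$. Thus nondegeneracy cannot be dropped from the second claim of our Theorem 13.

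*Example 22.* Let $\gamma\ge1$, $n=m\ge2$, and $\mathcal K=R^m_+$. Apply Theorem 16 with $\varphi(\varepsilon)=\varepsilon^\vartheta$, where $1/(1+\gamma)<\vartheta<2/(1+\gamma)$. In the proof, take $h=(0,\dots,0,1)$, and let $S$ consist of the nonpositive unit vectors of $L$. The solution is nondegenerate, and (44) and (53) give

$$v(x_j)=\varepsilon_j,\qquad F(x_j)^\top G(x_j)<0,\qquad\|x_j-x^*\|\ge\varepsilon_j^\vartheta.\tag{60}$$

Hence Theorems 13, 18, and 20 in [7] fail for every $\gamma\ge1$, even when $F$ is the gradient of a convex function.

If $S$ consists of the nonnegative unit vectors instead, then $v(x_j)=0$ and $s(x_j)\le2\varepsilon_j$. So the exponent in (30) cannot be increased even on feasible points of nondegenerate problems.

*Remark 23.* The nonlinear arguments in [7] treat arbitrary points of $R^{2m}$ as if they had the form $(F(x),G(x))$. For instance, Lemma 8 there asserts that $\mu^\top\nu$ is convex on $R^{2m}$, whereas this quadratic form is indefinite. Our examples do not affect Theorem 26 in [7], which concerns affine problems with a nondegenerate solution.

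## 5. Conclusion

Under Assumption 2 with $\gamma\ge1$, we characterized the nondecreasing functions that can bound the local error from below for a GNCP over a semialgebraic cone. The criterion is a single integral, and the cone enters it only through the largest dimension of a boundary face. For polyhedral cones and nondegenerate solutions, the same criterion applies to the global bound in terms of infeasibility and the gap. In that setting, nondegeneracy gives an integrability condition, but no better exponent.

The upper bounds hold for every $\gamma>0$, while their sharpness is proved only for $\gamma\ge1$. We have not determined the corresponding test when a modulus of continuity for $F$ and $G$ is prescribed.
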